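# Length and rate of convergence of extragradient sequences in Hadamard spaces: the role of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable pseudo-monotone equilibrium problems in a Hadamard space of dimension at most $n$. We construct a variant of the extragradient method with linesearch which keeps all its cuts. Any $m$ of its steps have total length at most $\exp(O((\log m)^{n/(n+1)}))=m^{o(1)}$ times the initial distance to the solution set. Neither a lower curvature bound nor local compactness is needed. If the bifunction is Lipschitz on bounded sets, the iterates converge strongly to a solution. Under a Lipschitz-type condition, with suitably bounded stepsizes, the average residual is $m^{-1+o(1)}$ instead of the usual $m^{-1/2}$. No deterministic method which queries sections of the bifunction improves on $m^{-1}$, even in a tree.

The method rests on a rule for selecting points from nested convex sets. In every infinite dimensional Hadamard space, the best such rule has worst-case length of order $\sqrt m$. For rules which, like ours, use only convex combinations and projections onto the current set, the optimal worst-case length over spaces of dimension at most $n$, with $n\ge6$, is $\exp((\log m)^{1-\Theta(1/n)})$.

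**Keywords** Equilibrium problem · Extragradient method · Geometric dimension · Hadamard space · Nested convex sets · Pseudo-monotone bifunction

**Mathematics Subject Classification** 90C33 · 90C60 · 53C23

## 1 Preliminaries

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space. We write $(1-t)x\oplus ty$ for the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$, and $B(x,r)$ for the open ball. The projection onto a nonempty closed convex set $C$ is denoted by $P_C$.

**Lemma 1.1** (see Bridson and Haefliger 1999, Chapters II.1, II.2 and II.11)

(i) *The metric is jointly convex, and the distance to a closed convex set is a convex function.*

(ii) *A point $u\in C$ equals $P_Cx$ if and only if $u=x$ or $\angle_u(x,q)\ge\pi/2$ for all $q\in C\setminus\{u\}$. In this case $d^2(x,q)\ge d^2(x,u)+d^2(u,q)$ for all $q\in C$.*

(iii) *The product of two Hadamard spaces is a Hadamard space. So is their gluing along isometric closed convex subsets, and both pieces are convex in the glued space.*

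**Definition 1.2** (see Kleiner 1999) The dimension $\dim X$ is the supremum of the covering dimensions of the compact subsets of $X$.

For manifolds and polyhedral complexes this is the usual dimension. Nontrivial $\mathbb R$-trees, such as $\mathbb R^n$ with the radial metric, have dimension one, so finite dimension does not imply local compactness. The dimension of a finite union of closed sets is the largest of their dimensions, and the dimension of a product is at most the sum of those of the factors (Hurewicz and Wallman 1941).

**Lemma 1.3** (see Kleiner 1999, Theorem 7.1, and Caprace and Lytchak 2010, proof of Theorem 1.3) *Assume that $\dim X\ge m$. Let $E\subset\mathbb R^m$ be finite and $\eta>0$. After multiplying the metric of $X$ by a suitable constant, there is a map $E\to X$ which changes each distance by at most $\eta$.*

Given a nonempty closed convex set $K\subset X$ and $f:X\times X\to\mathbb R$, the problem $EP(f,K)$ asks for $x^*\in K$ with $f(x^*,y)\ge0$ for all $y\in K$. We denote its solution set by $S$. We will use the following assumptions.

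- **B1:** $f(x,x)=0$ for all $x$.
- **B2:** $f$ is continuous.
- **B3:** $f(x,\cdot)$ is convex for all $x$.
- **B4:** $f$ is pseudo-monotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **B5:** On each bounded set, $f$ is Lipschitz in each argument, uniformly in the other one.

Iusem and Mohebbi (2020) introduced an extragradient method with linesearch (EML) for this problem. They proved its $\Delta$-convergence under B1–B5 and $\Delta$-upper semicontinuity of $f(\cdot,y)$, and obtained strong convergence through Halpern's regularization. As a reason for regularizing, they pointed to examples in which it replaces a sequence of infinite length by one of finite length.

This raises the question of how short the sequence of an extragradient method can be made. Each step is bounded below in terms of the residual, so a bound on the length is also a rate of convergence.

Every extragradient iteration produces a convex set containing $S$. Keeping all these sets leads to the following notion.

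**Definition 1.4** A *selection rule* receives a point $x^0\in C_0$ and then, one at a time, closed convex sets $C_0\supset C_1\supset\cdots$ with nonempty intersection. After seeing $C_k$ it chooses $x^k\in C_k$. We put $D=d(x^0,\bigcap_kC_k)$ and
$$V_m=\sup\Big\{\sum_{i=1}^m d(x^{k_i},x^{k_i'}):\ k_1\le k_1'\le k_2\le\dots\le k_m'\Big\}.$$
The rule is a *projection rule* if, at each time $k$, it computes new points from $x^0$ and previously computed points using only finitely many convex combinations and projections onto $C_k$.

The length of any $m$ steps is at most $V_m$. Examples of projection rules are the greedy rule $x^k=P_{C_k}x^{k-1}$, its Halpern regularization anchored at $x^0$, and the shrinking projection rule $x^k=P_{C_k}x^0$ (Takahashi et al. 2008). The last one converges strongly and gives $V_m\le\sqrt m\,D$ in every Hadamard space.

We comment next on earlier work. In $\mathbb R^n$, bounding $V_m/D$ is the nested case of the convex body chasing problem of Friedman and Linial (1993). Bounds depending only on $n$ were proved by Bansal et al. (2018), Argue et al. (2019) and Bubeck et al. (2020). Their proofs use hyperplane sections, centroids or the Steiner point.

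Loginov et al. (2026) combine extragradient cuts with Steiner points in $\mathbb R^n$, and this is the closest predecessor we know of the algorithm in Sect. 3. Also in $\mathbb R^n$, extragradient cuts and the ellipsoid method solve variational inequalities under the Minty condition in polynomial time (Anagnostides et al. 2025).

These tools do not give curvature-free bounds. The cutting plane bound of Rusciano (2018) on Hadamard manifolds depends on volume growth, and Criscitiello and Boumal (2023) show that cutting planes become less effective as the curvature decreases.

Greedy sequences are self-contracted. Bounded self-contracted curves have finite length in $\mathbb R^n$ (Manselli and Pucci 1991), and in CAT(0) spaces with additional compactness or extension properties (Ohta 2020; Lebedeva et al. 2021). The constants in the latter results depend on more than the dimension.

For pseudo-monotone problems of Lipschitz type, the best residual rate known to us which is free of such constants is $O(m^{-1/2})$. It follows from Fejér monotonicity as in Quoc et al. (2008).

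We show that finite dimension alone changes the exponent. For $n\ge1$, let
$$\omega_n(m)=\exp\big(c_n(1+\log m)^{n/(n+1)}\big), \tag{1.1}$$
where $c_n$ is a sufficiently large constant depending only on $n$.

In Sect. 2 we prove a dichotomy. If $\dim X\le n$, a projection rule achieves $V_m\le\omega_n(m)D$. If $\dim X=\infty$, no selection rule guarantees less than $\sqrt m\,D/4$. In Sect. 3 we insert our rule in EML and obtain strong convergence under B1–B5. Under a Lipschitz-type condition we also obtain the residual rate $\omega_n(m)/m$. Section 4 gives lower bounds for general methods, in two oracle models. In Sect. 5 we show that, for projection rules and $n\ge6$, the exponent $n/(n+1)$ in (1.1) cannot be lowered below $1-1/\lfloor(n+2)/4\rfloor$.

These are results on iteration complexity. The method needs an upper bound on the dimension, it projects onto the intersection of all previous cuts, and its constants are large.

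## 2 Selection rules and the dimension of the space

The construction rests on an alternative. Take a small cube spanned by earlier points, and a later point $q$. Either averaging over the cube brings us substantially closer to $q$, or the cube can be extended towards $q$ by one dimension.

**Definition 2.1** A *$j$-cube of size $s>0$*, with $j\ge1$, is a map $F:[0,1]^j\to X$ which is $s$-Lipschitz for the $\ell^1$ norm and sends opposite faces to sets at distance at least $8^{-j}s$.

**Lemma 2.2** *If $\dim X\le n$, then $X$ contains no $(n+1)$-cube.*

*Proof* The image of such a cube is compact. Hence it has a finite open cover of multiplicity at most $n+1$ by sets of diameter less than $8^{-n-1}s$. The preimages of these sets cover $[0,1]^{n+1}$, and none of them meets two opposite faces. By Lebesgue's covering theorem (Hurewicz and Wallman 1941), some point lies in $n+2$ of them, a contradiction. □

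**Lemma 2.3** *For each $j$ there is $\gamma_j>0$ with the following property. Every $j$-cube $F$ of size $s$ has a center $b$, obtained from finitely many of its points by convex combinations, such that whenever*
$$\max_t d(F(t),q)\le r\quad\text{and}\quad d(b,q)>r-\gamma_js, \tag{2.1}$$
*the convex hull of $q$ and the image of $F$ contains a $(j+1)$-cube of size $s$.*

*Proof* Put $w=8^{-j}s$. Take a grid in $[0,1]^j$, depending only on $j$, whose images $p_1,\dots,p_M$ come within $w/16$ of every point of the cube. Define $b_1=p_1$, $b_i=(1-\frac1i)b_{i-1}\oplus\frac1ip_i$, and $b=b_M$. By convexity,
$$d(b,q)\le\frac1M\sum_id(p_i,q).$$
Let $\gamma_j=8^{-j}/(16M)$. Then (2.1) forces $d(p_i,q)>r-w/16$ for every $i$. Therefore
$$r-w/8\le d(F(t),q)\le r\quad\text{for all }t.$$

The image of $F$ has diameter at least $w$, so $\tau=w/(4r)\le1/2$. Define
$$G(t,u)=(1-\tau u)F(t)\oplus\tau u\,q,\qquad u\in[0,1].$$
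This map is $s$-Lipschitz, and $d(G(t,u),F(t))\le w/4$. Thus opposite faces in the first $j$ directions remain at least $w/2$ apart. For the last direction, $d(G(t,0),q)\ge r-w/8$ and $d(G(t',1),q)\le r-w/4$ for all $t,t'$. Hence those faces are at least $w/8$ apart. □

A *position* is a pair $(x,C)$, where $x\in X$ and $C$ is nonempty, closed and convex. Let
$$\Omega(x,C)=\{y\in X:\ d(y,q)\le d(x,q)\text{ for all }q\in C\}.$$
This set is closed and convex, contains $x$ and $P_Cx$, and grows when $C$ shrinks. If $y\in\Omega(x,C)$, then
$$\Omega(y,C)\subset\Omega(x,C),\qquad d(y,C)\le d(x,C),\qquad d(x,y)\le2d(x,C). \tag{2.2}$$

A *step of size $s$* from $(u,C)$ leads to a position $(u',C')$ such that
$$C'\subset C,\qquad d(u,C')\ge s,\qquad u'\in\Omega(u,C').$$
Its *gain* at $q\in C'$ is $d(u,q)-d(u',q)\ge0$.

**Definition 2.4** A *procedure* starts from a position $(x,C)$ and a number $s>0$. It requests a step of size $s$ from the current position, and an opponent chooses the outcome. The procedure may then replace the current point, after which it either stops or makes another request.

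It is a *$j$-procedure of type $(\lambda,T,\mu)$*, where $\lambda,T\ge1$ and $0<\mu\le1$, if the following hold against every opponent.

- **P1:** After each step and replacement, the current position $(u,C')$ satisfies
$$d(x,q)-d(u,q)\ge\mu\,G(q)\quad\text{for all }q\in C',$$
where $G(q)$ is the sum of the gains at $q$ of the steps made so far.
- **P2:** The procedure stops after at most $T$ steps. At that time either $d(x,C')\ge\lambda s$, and we say that it *succeeds*, or else it *fails* and exhibits a $j$-cube of size at least $s$ in $\Omega(x,C')$.

**Proposition 2.5** *Suppose that a $j$-procedure of type $(\lambda,T,\mu)$ exists. Then for every integer $N\ge1$ there is a $(j+1)$-procedure of type $(\lambda^N,T',(\mu/2)^N)$, where*
$$T'=T^N+\gamma_j^{-1}(2/\mu)^N\sum_{l=1}^NT^l\lambda^{N-l+1}.$$

*Proof* We define steps of levels $0,\dots,N$. A step of level $0$ is a step of size $s$ supplied by the opponent.

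A step of level $l\ge1$ consists of consecutive *runs* of the given procedure with parameter $\lambda^{l-1}s$. The requests of these runs are answered by steps of level $l-1$. Suppose that a run $R$, started at the point $x_R$, fails. Let $b_R$ be the center of its cube. We replace the current point by its midpoint with $b_R$, and start another run. The step of level $l$ ends with the first successful run.

By P1, convexity and (2.2), a completed step of level $l$ is a step of size $\lambda^ls$. Hence the definition is consistent.

For a failed run $R$ and a point $q$ of the current set, put
$$g_R(q)=d(x_R,q)-d(b_R,q)\ge0.$$
Consider a step of level $l$, completed or not, with starting point $x$ and current position $(u,C')$. We claim that
$$d(x,q)-d(u,q)\ge(\mu/2)^l\Big(G(q)+\sum_Rg_R(q)\Big)\quad\text{for all }q\in C'. \tag{2.3}$$
Here $G(q)$ is the total gain of its steps of level $0$, and $R$ ranges over the failed runs of all levels within it.

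The claim is clear for $l=0$. For $l\ge1$, split the left side into the contributions of the runs of level $l$. By P1 and convexity, a failed run contributes at least $g_R(q)/2$ plus $\mu/2$ times the gains of its steps of level $l-1$. Any other run contributes at least $\mu$ times the gains of its completed steps, plus the whole decrease of $d(\cdot,q)$ during its unfinished step, if it has one. Thus (2.3) follows by induction.

The new procedure starts a step of level $N$ from $(x,C)$. After each answer of the opponent it carries out all operations preceding the next request, and computes $q=P_{C'}x$. It stops in either of two cases.

1. If $d(x,q)\ge\lambda^Ns$, it succeeds. This happens in particular when the step of level $N$ has been completed.
2. Otherwise, if some failed run $R$, of level $l$, has $g_R(q)<\gamma_j\lambda^{l-1}s$, it fails.

In the second case, Lemma 2.3 with $r=d(x_R,q)$ extends the cube of $R$ to a $(j+1)$-cube of size at least $s$. Both $q$ and the old cube lie in $\Omega(x,C')$, and so does the new cube. Property P1 follows from (2.3).

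It remains to count the requests. Consider a moment at which a request is issued. Let $\phi_l$ be the number of failed runs of level $l$ so far. Since neither stopping case applies, (2.3) gives
$$\phi_l\le\gamma_j^{-1}(2/\mu)^N\lambda^{N-l+1}.$$
Let $k_l$ be the number of steps of level $l$ which have been started, including the one containing the present request. Each of them contains at most one run which has not failed. Hence $k_N=1$ and $k_{l-1}\le T(k_l+\phi_l)$. It follows that $k_0\le T^N+\sum_lT^l\phi_l\le T'$. □

**Corollary 2.6** *For each $j\ge2$ there is a constant $c$ such that, for every integer $\nu\ge1$, there is a $j$-procedure of type*
$$\big(2^{\nu^{j-1}},\ 2^{\nu^{j-1}+c\nu^{j-2}},\ 2^{-c\nu^{j-2}}\big).$$

*Proof* For every $\lambda\ge1$ there is a $1$-procedure of type $(\lambda,1,1)$. It makes one step, and uses as its cube the initial part of $[x,P_{C'}x]$ of length $s$. Proposition 2.5 with $N=1$ and $\lambda=2^\nu$ gives the case $j=2$.

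To pass from $j$ to $j+1$, take $N=\nu$. Since $T\ge\lambda$,
$$T'\le T^\nu\big(1+\gamma_j^{-1}(2/\mu)^\nu\,\nu\lambda\big).$$
Both the last factor and $(2/\mu)^\nu$ are $2^{O(\nu^{j-1})}$, with constants depending only on $j$. □

Assume now that $\dim X\le n$. For $l\ge1$, let $\Pi_l$ be the $(n+1)$-procedure of Corollary 2.6 with $\nu=l$. Its first two parameters are
$$\lambda_l=2^{l^n},\qquad T_l=\lambda_l2^{cl^{n-1}}.$$
By Lemma 2.2, it can stop only by succeeding.

We combine these procedures by a recursion over scales, a standard device in convex body chasing. The rule keeps a radius $r$, the scales $s_0=r$ and $s_l=s_{l-1}/\lambda_l$, and pivots $v_0,v_1,\dots$. For $l\ge1$ it also keeps a run of $\Pi_l$ with parameter $s_l$, started at $v_{l-1}$ and waiting for an answer.

**Rule R$_n$**

1. **Initialization:** Put $r=0$ and $v_l=x^0$ for all $l$.
2. **Iterative step:** Given $C_k$, let $l$ be the least index with $d(v_l,C_k)\ge s_l$.
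   - If there is none, put $x^k=x^{k-1}$ and change nothing.
   - If $l=0$, put $r=2d(x^0,C_k)$ and $x^k=P_{C_k}x^0$.
   - If $l\ge1$, let $u$ be the current point of $\Pi_l$, and answer its request with $(P_{C_k}u,C_k)$. Let $u'$ be its new current point, and put $x^k=P_{C_k}u'$.

   In the last two cases we speak of an *update of level $l$*. We then put $v_i=x^k$ for all $i\ge l$ and, if $r>0$, restart $\Pi_i$ from $(x^k,C_k)$ for all $i>l$.

**Proposition 2.7** *Rule R$_n$ is a well defined projection rule, and $d(x^k,v_l)\le4s_l$ for all $l$.*

*Proof* All but finitely many pivots equal $x^{k-1}$. Hence $x^{k-1}\in C_k$ whenever no update occurs.

Consider an update of level $l\ge1$. The pivot $v_l$ is the projection of $u$ onto an earlier set, so $d(u,C_k)\ge d(v_l,C_k)\ge s_l$. Thus the answer is a valid step. The procedure does not stop, because $d(v_{l-1},C_k)<s_{l-1}=\lambda_ls_l$.

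By P1 and (2.2), the new pivot satisfies $d(v_l,v_{l-1})<2s_{l-1}$. The stated bound follows by summation, since $\lambda_i\ge2$. Finally, all the points used above, including the centers of the cubes, are obtained by finitely many convex combinations and projections onto the current set. □

We close the section with the dichotomy.

**Theorem 2.8**

(i) *If $\dim X\le n$, then Rule R$_n$ satisfies $V_m\le\omega_n(m)D$ for all $m$. Moreover, $\{x^k\}$ converges strongly, and for every $p>1$ and all $k_0<k_1<\cdots$,*
$$\sum_id^p(x^{k_i},x^{k_{i+1}})\le c_{n,p}D^p, \tag{2.4}$$
*where $c_{n,p}$ depends only on $n$ and $p$.*

(ii) *If $\dim X=\infty$, then for every selection rule and every $m$ there are data with $D>0$ for which the first $m$ steps have length at least $\sqrt m\,D/4$. The rule $x^k=P_{C_k}x^0$ always satisfies $V_m\le\sqrt m\,D$.*

*Proof* (i) Call an *epoch* the period from one update of level $0$ to the next. Since $d(x^0,C_k)\ge d(v_0,C_k)$, the radius at least doubles at each such update. It never exceeds $2D$. Hence the radii of all epochs add up to at most $4D$.

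Fix an epoch of radius $r>0$. Let $N_l$ be its number of updates of levels $1,\dots,l$, with $N_0=0$. A run of $\Pi_l$ never stops, so it receives at most $T_l-1$ answers. Therefore $N_l+1\le T_l(N_{l-1}+1)$, which gives
$$N_ls_{l-1}\le r\lambda_l\prod_{i\le l}\frac{T_i}{\lambda_i}\le r\,2^{(c+1)l^n}.$$

Take $m$ increments as in the definition of $V_m$, and consider those which end in this epoch. At most one of them begins in an earlier epoch. Its length is at most $9r$, by Proposition 2.7.

For any other nonzero increment, let $l$ be the least level updated during it. The pivot $v_{l-1}$ is unchanged, so the increment has length at most $8s_{l-1}$. There are at most $N_l$ increments with this value of $l$.

Let $\nu=\lceil((n+1)\log_2m)^{1/(n+1)}\rceil$, so that $s_\nu\le r2^{-\nu^{n+1}/(n+1)}\le r/m$. The increments under consideration have total length at most
$$9r+8\sum_{l=1}^\nu N_ls_{l-1}+8ms_\nu\le r\big(17+8\nu2^{(c+1)\nu^n}\big).$$
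Summing over the epochs proves the bound on $V_m$.

It follows that the $m$-th largest of the distances $d(x^{k_i},x^{k_{i+1}})$ is at most $\omega_n(m)D/m$. This gives (2.4), which implies that $\{x^k\}$ is a Cauchy sequence.

(ii) In $\mathbb R^m$ consider the points $0$, $\pm e_i$ and $\sigma/m$, for $\sigma\in\{-1,1\}^m$. We have
$$|\sigma/m|=m^{-1/2},\qquad |\sigma/m-\sigma_ie_i|=\sqrt{1-1/m}<1-\frac1{2m}.$$
Transfer these points to $X$ by Lemma 1.3, with $\eta$ small. Let $x^0$ be the image of $0$, and let $C_0$ be the closed ball of radius $4/(3\sqrt m)$ about it. Let $B_i^\pm$ be the closed ball of radius $1-1/(2m)$ about the image of $\pm e_i$.

Then $d(B_i^+,B_i^-)\ge2/(3m)$, and $C_0\cap\bigcap_iB_i^{\sigma_i}$ is nonempty for every $\sigma$. Choose $\sigma_i$ successively so that $d(x^{i-1},B_i^{\sigma_i})\ge1/(3m)$. Put $C_i=C_{i-1}\cap B_i^{\sigma_i}$ for $i\le m$, and $C_i=C_m$ afterwards. The first $m$ steps have length at least $1/3$, while $0<D\le4/(3\sqrt m)$.

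For the rule $x^k=P_{C_k}x^0$, Lemma 1.1(ii) gives $d^2(x^k,x^{k'})\le d^2(x^0,x^{k'})-d^2(x^0,x^k)$ whenever $k\le k'$. The last assertion follows from the Cauchy–Schwarz inequality. □

## 3 Extragradient method with linesearch and selection

Assume that $\dim X\le n$. The following method, called EMLS, has the same proximal step and linesearch as EML. It differs from EML in the choice of the next iterate. Fix $\delta\in(0,1)$ and a sequence $\{\beta_k\}\subset[\hat\beta,\tilde\beta]$, with $\hat\beta>0$.

1. **Initialization:** Take $x^0\in K$ and put $C_0=K$.
2. **Iterative step:** Compute
$$z^k=\operatorname*{argmin}_{y\in K}\Big\{f(x^k,y)+\frac1{2\beta_k}d^2(y,x^k)\Big\},\qquad r_k=d(x^k,z^k). \tag{3.1}$$
If $r_k=0$, stop. Otherwise, let $\alpha_k$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ for which $y^k=(1-\alpha_k)x^k\oplus\alpha_kz^k$ satisfies
$$\beta_k\big[f(y^k,x^k)-f(y^k,z^k)\big]\ge\frac\delta2r_k^2. \tag{3.2}$$
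Put $C_{k+1}=\{y\in C_k:f(y^k,y)\le0\}$, and choose $x^{k+1}\in C_{k+1}$ by Rule R$_n$.

If the method stops, we continue all sequences as constants. We call $r_k$ the *residual* of $x^k$.

Under B1–B3, the point $z^k$ exists, the linesearch is finite, and
$$r_k^2-d^2(y,x^k)+d^2(y,z^k)\le2\beta_k\big[f(x^k,y)-f(x^k,z^k)\big]\quad\text{for all }y\in K; \tag{3.3}$$
see Propositions 2.1, 2.2 and 2.5 of Iusem and Mohebbi (2020). In particular, $r_k=0$ implies $x^k\in S$. Taking $y=x^k$ gives
$$r_k^2\le-\beta_kf(x^k,z^k). \tag{3.4}$$
Under B4 we have $S\subset C_k$ for all $k$. Thus, if $S\ne\emptyset$, the method is well defined and $D\le d(x^0,S)$.

**Proposition 3.1** *Assume B1–B5 and $S\ne\emptyset$. Then there is a constant $c$ such that $r_k^3\le c\,d(x^k,x^{k+1})$ for all $k$.*

*Proof* By Theorem 2.8, $\{x^k\}$ is bounded. By B5 there is $M$ such that $f(x^k,y)\ge-Md(x^k,y)$ whenever $d(x^k,y)\le1$. Convexity extends this inequality to all $y$, so (3.4) gives $r_k\le\tilde\beta M$. Enlarge $M$ so that B5 holds with constant $M$ on a ball containing all $x^k$ and $z^k$.

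Suppose that $r_k>0$. For $y=(1-\alpha)x^k\oplus\alpha z^k$, B5 and (3.4) give
$$\beta_k\big[f(y,x^k)-f(y,z^k)\big]\ge r_k^2-2\tilde\beta M\alpha r_k.$$
Hence every $\alpha\le r_k/(4\tilde\beta M)$ passes the test (3.2), and so $\alpha_k\ge r_k/(8\tilde\beta M)$.

By B1 and B3, $0\le(1-\alpha_k)f(y^k,x^k)+\alpha_kf(y^k,z^k)$. Since $f(y^k,x^{k+1})\le0$, we conclude that
$$Md(x^k,x^{k+1})\ge f(y^k,x^k)\ge\alpha_k\big[f(y^k,x^k)-f(y^k,z^k)\big]\ge\frac{\delta r_k^3}{16\tilde\beta^2M}.\qquad\square$$

For the rate we use the Lipschitz-type condition of Mastroeni (2003): for some $L>0$,
$$f(x,z)\le f(x,y)+f(y,z)+\frac L2\big[d^2(x,y)+d^2(y,z)\big]\quad\text{for all }x,y,z\in K. \tag{3.5}$$

**Proposition 3.2** *Assume B1–B4, (3.5), $S\ne\emptyset$ and $\tilde\beta\le1/(2L)$. Then the linesearch always accepts $\alpha_k=1$, and $r_k\le\sqrt2\,d(x^k,x^{k+1})$.*

*Proof* Suppose that $r_k>0$. Apply (3.5) to $x^k,z^k,x^k$ and use (3.4). We get $\beta_kf(z^k,x^k)\ge r_k^2/2$, so (3.2) holds with $y^k=z^k$.

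Consequently $f(z^k,x^{k+1})\le0$. Now (3.3) with $y=x^{k+1}$, together with (3.5), gives
$$r_k^2+d^2(z^k,x^{k+1})-d^2(x^k,x^{k+1})\le\tfrac12\big[r_k^2+d^2(z^k,x^{k+1})\big],$$
and the result follows. □

**Theorem 3.3** *Assume that $\dim X\le n$, that $f$ satisfies B1–B4, and that $S\ne\emptyset$. Let $\{x^k\}$ be generated by EMLS.*

(i) *Any $m$ steps have total length at most $\omega_n(m)\,d(x^0,S)$, and (2.4) holds for every $p>1$.*

(ii) *If B5 holds, then $\{x^k\}$ converges strongly to a solution of $EP(f,K)$.*

(iii) *If (3.5) holds and $\tilde\beta\le1/(2L)$, then*
$$\frac1m\sum_{k=0}^{m-1}r_k\le\frac{\sqrt2\,\omega_n(m)}m\,d(x^0,S).$$
*In particular, a residual at most $\varepsilon\,d(x^0,S)$ is reached within $\varepsilon^{-1-o(1)}$ iterations as $\varepsilon\to0$, uniformly over all such spaces and problems.*

*Proof* Item (i) is Theorem 2.8(i), and (iii) follows from it by Proposition 3.2.

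For (ii), Theorem 2.8 gives a strong limit $\bar x\in K$. By Proposition 3.1, $r_k\to0$, so $z^k\to\bar x$ as well. Dividing (3.3) by $\beta_k$ and passing to the limit, we obtain $f(\bar x,y)\ge0$ for every $y\in K$. □

## 4 Lower bounds for general methods

Under the assumptions of Theorem 3.3(iii), an iteration of EMLS uses two *sections* of the bifunction, namely $f(x^k,\cdot)$ and $f(z^k,\cdot)$. We show that the exponent in that theorem is optimal, even if a query at $x$ returns the whole function $f(x,\cdot)$.

**Proposition 4.1** *Let $X$ be the infinite binary tree with unit edges and root $x^0$, and let $K$ be the closed ball of integer radius $m$ about $x^0$. Consider a deterministic method which queries at most $m-1$ sections and then outputs a point of $K$. There is a solvable problem satisfying B1–B5 and (3.5) with $L=2$, for which the residual of the output, computed with $\beta=1/4$, is at least $1/10\ge d(x^0,S)/(10m)$.*

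*Proof* Let $\xi$ be a ray from the root, and let $\xi(h(x))$ be the projection of $x$ onto it. The function $h$ is $1$-Lipschitz, and the sets $T_u=\{h\ge u\}$ are convex. Define
$$f(x,y)=\int_{h(x)}^{h(x)+1}\big[d(y,T_u)-d(x,T_u)\big]\,du.$$
Then B1–B3 and B5 hold. Comparing the intervals of integration gives
$$f(x,z)-f(x,y)-f(y,z)\le2d(x,y)d(y,z),$$
which implies (3.5) with $L=2$.

Put $b(x)=d(x,\xi)-h(x)$, so that $d(x,T_u)=b(x)+u$ for $u>h(x)$. If $h(x)\le h(y)$, then
$$f(y,x)=b(x)-b(y),\qquad f(x,y)=-I-\tau f(y,x).$$
Here $\tau=\max\{h(x)+1-h(y),0\}$, and $I\ge0$ is the integral of $d(x,T_u)$ over $[h(x),h(x)+1-\tau]$. Since $I>0$ when $\tau=0$, these identities give B4. The first one also shows that $\xi(m)\in S$, because $b\ge-m$ on $K$.

Take $x\in K$ with $h(x)\le m-1$. Let $y$ be the point at distance $t=1/5$ from $x$ towards $\xi(h(x)+1)$. Then
$$f(x,y)+2d^2(x,y)\le-t+\frac{t^2}2+2t^2=-\frac1{10}.$$
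Since $f(x,\cdot)$ is $1$-Lipschitz, the residual of $x$ is at least $1/10$.

Finally, we construct $\xi$ while the method runs, treating its output as one more query. At the $i$-th query $x$, the ray is known up to $\xi(i-1)$. Choose its next edge so that $h(x)\le i-1$. Then $f(x,\cdot)$ depends only on the part of the ray already chosen, so all answers are consistent. The output satisfies $h\le m-1$. □

The obstruction in infinite dimension is not peculiar to selection rules. It applies to every convergent method which reads its data with finite precision.

**Proposition 4.2** *Let $\dim X=\infty$. Consider a deterministic method which, given a bounded $K$ and $x^0\in K$, computes $x^k$ from bifunctions $f_1,\dots,f_k$ with $|f_i-f|\le2^{-i}$ on $K\times K$. Suppose that it converges strongly to a solution for all such data whenever $f(x,y)=g(y)-g(x)$, with $g$ convex and Lipschitz. Then for every $m$ there are such data with $V_m\ge\sqrt m\,d(x^0,S)/8>0$.*

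*Proof* Use the balls from the proof of Theorem 2.8(ii), with $K=C_0$, and put $k_0=0$. Given $k_{i-1}$, choose $C_i$ as in that proof, at distance at least $1/(3m)$ from $x^{k_{i-1}}$. Let
$$g_i=\frac1{\operatorname{diam}K}\sum_{l=1}^i2^{-k_{l-1}-l}\,d(\cdot,C_l).$$
After time $k_{i-1}$, supply the bifunction $g_i(y)-g_i(x)$. By the choice of the coefficients, all earlier data are admissible for it. Hence the iterates would converge to a point of $C_i$, and we can choose $k_i>k_{i-1}$ with $d(x^{k_{i-1}},x^{k_i})\ge1/(6m)$.

For $g=g_m$ we obtain $S=C_m$ and $V_m\ge1/6$, which proves the claim. □

## 5 A lower bound for projection rules in finite dimension

We show that, for projection rules, the subpolynomial factor in Theorem 2.8 has the right form.

Call two closed convex sets $A,C$ *opposite at* $y\in A\cap C$ if all angles at $y$ between a point of $A$ and a point of $C$ are at least $\pi/2$. By Lemma 1.1, this is equivalent to $P_C(A)=\{y\}$, and also to $P_A(C)=\{y\}$. The property depends only on the parts of the sets near $y$, and it is preserved by products.

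**Definition 5.1** A *chain* in a Hadamard space $Z$ is a linearly ordered set
$$\Gamma=\{z^-\}\cup e_1\cup\dots\cup e_m\cup\{z^+\}.$$
Its *edges* $e_i$ are oriented segments of a common length $a$, and these $m+2$ sets are at mutual distances at least $a/10$. For $x\in\Gamma$, let $A(x)$ and $C(x)$ be the closed convex hulls of $\{y\in\Gamma:y\le x\}$ and $\{y\in\Gamma:y\ge x\}$.

We require each edge to have the form $[0,a]\times\{y\}$ in a closed convex subset $I\times Y$ of $Z$, where $I=[-a/10,11a/10]$. We also require sets $A,C\subset Y$, opposite at $y$, such that for every point $x=(s,y)$ of the edge,
$$A(x)\cap B(x,\tfrac a{10})\subset[-\tfrac a{10},s]\times A,\qquad C(x)\cap B(x,\tfrac a{10})\subset[s,\tfrac{11a}{10}]\times C. \tag{5.1}$$

The *span* of the chain is $\Delta=d(z^-,z^+)$. We put $R=ma/\Delta$, and denote by $R^*\Delta$ the length of the polygon through $\Gamma$.

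By (5.1), $A(x)$ and $C(x)$ are opposite at each point $x$ of an edge. Hence $d(x,z^\pm)\le\Delta$ and $a\le\Delta$.

As an example, take in the plane
$$z^-=(0,0),\quad e_1=[0.1,1.1]\times\{0\},\quad e_2=\{1.2\}\times[0.1,1.1],\quad z^+=(1.2,1.2). \tag{5.2}$$
This chain has $R>1$.

We will multiply $R$ by repeatedly substituting small chains for edges. The next lemma reduces the transversal part of (5.1) to two sides of a square, and so prevents the dimension from growing at each substitution.

**Lemma 5.2** *Let $A,C\subset Y$ be opposite at $y$, and let $t>0$. There is a Hadamard space $\hat Y$, containing $Y$ as a convex subset, with a point $\hat y$ and closed convex sets $\hat A,\hat C\ni\hat y$ such that:*

(i) *$d(y,\hat y)\le2t$, and $A$, $C$ lie within distance $t$ of $\hat A$, $\hat C$ respectively;*

(ii) *$B(\hat y,t)$ is disjoint from $Y$ and lies in a convex Euclidean square $[0,t]^2$, with coordinates $(u,w)$ and origin $\hat y$; within this ball, $w=0$ on $\hat A$ and $u=0$ on $\hat C$;*

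(iii) *$\hat Y$ is the union of $Y$, $A\times[0,t]$, $C\times[0,t]$ and the square.*

*Proof* Consider two convex sets on different sides of a gluing. If both contain a point $p$, and both project onto the gluing set at $p$, then every geodesic between them passes through $p$. Hence their union is convex.

Glue $A\times[0,t]$ to $Y$ along $A\times\{0\}$. Let $J=\{y\}\times[0,t]$, and let $y'$ be its free end. By the preceding remark, $G=C\cup J$ is convex. Now glue $G\times[0,t]$ along $G\times\{0\}$, and put
$$\hat y=(y',t),\qquad\hat C=G\times\{t\},\qquad\hat A=(A\times\{t\})\cup(\{y'\}\times[0,t]).$$
Both parts of $\hat A$ project onto $G$ at $y'$, so $\hat A$ is convex. Properties (i)–(iii) hold with the square $J\times[0,t]$. □

**Proposition 5.3** *Suppose that a space of dimension at most $n$ contains a chain with parameters $m,R,R^*$. Then for every integer $N\ge1$, some Hadamard space of dimension at most $n+4$ contains a chain whose parameters satisfy*
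$$\bar R\ge R^N/4,\qquad \bar R^*\le2(2R^*)^N,\qquad\log\bar m\le N\log m+cN^2\log(2R^*),$$
*where $c$ is an absolute constant.*

*Proof* Let $a$ and $\Delta$ be the edge length and the span of the given chain. Put
$$\kappa=\tfrac14(2R^*)^{-N},\qquad1/\varepsilon=\lceil10^5N\kappa^{-2}\rceil.$$
Define the scales
$$a_0=1,\quad t_l=\varepsilon a_l,\quad a_{l+1}=\varepsilon t_l\,a/\Delta,\qquad r_{2l}=a_l/10,\quad r_{2l+1}=t_l.$$
Then $r_{j+1}\le10\varepsilon r_j$. Write $I_l=[-a_l/10,11a_l/10]$.

We first perform $N$ substitutions, which preserve (5.1) only approximately. A slow drift in one extra coordinate will then restore it exactly. We describe the sets of later points. The sets of earlier points are treated in the same way, with the order reversed and the roles of $u$ and $w$ exchanged.

*Step 1: substitution.* We construct spaces $Z_0\subset\dots\subset Z_{2N}$, each convex in the next. Each $Z_j$ carries an ordered set $\Gamma_j$, made of edges and two fixed endpoints $o^\pm$. There will be nondecreasing maps $\pi:\Gamma_j\to\Gamma_{j-1}$, fixing $o^\pm$ and sending edges into edges. To each point $x$ of an edge of $\Gamma_j$ we attach a closed convex set $C_j(x)$. The following properties will hold, the first two for $j\ge1$.

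- **(a)** $d(x,\pi x)\le20\varepsilon r_j$.
- **(b)** $C_{j-1}(\pi x)\cap B(\pi x,r_j)$ lies within distance $20\varepsilon r_j$ of $C_j(x)$.
- **(c)** $C_j(x)$ contains every $y\in\Gamma_j$ with $y\ge x$ and $d(x,y)<r_j/2$.
- **(d)** For $j=2l$, the edges and $o^\pm$ are at mutual distances at least $r_j/2$. Each edge is $[0,a_l]\times\{(0,0)\}$ in a convex Euclidean box $I_l\times[0,t_l]^2$, with coordinates $(s,u,w)$. For $x=(s_0,0,0)$ on the edge, the ball $B(x,t_l)$ of $Z_j$ lies in the box, and $s\ge s_0$, $u=0$ on $C_j(x)\cap B(x,t_l)$.

Let $Z_0$ be a single box, and let $o^\pm$ be the ends of $I_0\times\{(0,0)\}$. Put $C_0(x)=\{s\ge s_0,\ u=0\}$. Then (d) holds, and (c) holds without the restriction on the distance.

We pass from $2l$ to $2l+1$. Join end to end a segment of length $a_l/10$, then $\varepsilon^{-2}$ copies of the given space scaled to span $\varepsilon t_l$, and then another segment of length $a_l/10$. The copies are joined at their points $z^\pm$. The resulting space $W$ carries a chain formed by its two ends and the edges of all the copies. These edges have length $a_{l+1}$.

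The geodesic between the ends of $W$ passes through all the junctions, and we identify it with $I_l$. Along each box of $Z_{2l}$ we glue a copy of $W\times[0,t_l]^2$. The new edges are those of $W\times\{(0,0)\}$. For $x$ on such an edge, let $\pi x$ be the initial junction of the copy containing $x$, and put
$$C_{2l+1}(x)=C(x)\times\{0\}\times[0,t_l],$$
where $C(x)$ refers to the chain in $W$.

Then $d(x,\pi x)\le\varepsilon t_l$, which gives (a). The set $C(x)$ contains the part of $I_l$ beyond the next junction, so (b) follows from (d). If $d(x,y)<t_l/2$, then $\pi x$ and $\pi y$ lie on the same edge by (d). This gives (c).

We pass from $2l+1$ to $2l+2$. Each edge comes with $Y,A,C$ as in (5.1). Apply Lemma 5.2, with $t=t_{l+1}$, to the space $Y'=Y\times[0,t_l]^2$ and the opposite sets
$$A\times[0,t_l]\times\{0\},\qquad C\times\{0\}\times[0,t_l].$$
Glue $I_{l+1}\times\hat Y'$ along $I_{l+1}\times Y'$. The new edge is $[0,a_{l+1}]\times\{\hat y\}$, and $\pi$ preserves the first coordinate. For $x=(s_0,\hat y)$, put
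$$C_{2l+2}(x)=[s_0,11a_{l+1}/10]\times\hat C.$$

Properties (a), (b) and the description of the boxes follow from (5.1) and Lemma 5.2. The edges and endpoints of $\Gamma_{2l+1}$ are at least $r_{2l+2}$ apart. By (a), those of $\Gamma_{2l+2}$ are at least $r_{2l+2}/2$ apart. This completes (d), and also gives (c).

Put $Z=Z_{2N}$. The pieces attached at odd stages have dimension at most $n+2$. By Lemma 5.2(iii), those attached at even stages have dimension at most $n+3$. Hence $\dim Z\le n+3$.

The set $\Gamma_{2N}$ has $(m\varepsilon^{-2})^N$ edges, of total length $R^N$. An odd stage multiplies the length of the polygon by at most $R^*$, and an even stage by at most $1+4\varepsilon$. The final polygon therefore has length at most $\frac65(2R^*)^N$.

*Step 2: drift.* Let $t=t_N$ and $\ell=t/8$. Divide each edge of $\Gamma_{2N}$ into intervals of length $\ell$, and keep every second one. Call these intervals *pieces*, and call their points and $o^\pm$ *marked*. All gaps between pieces, or between a piece and $o^\pm$, have length at least $\ell$.

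Define a function $\theta$ on the marked points, with $\theta(o^-)=0$. It increases at unit rate along each piece, and by four times the length of each gap. Then $\kappa\theta(o^+)\le6/5$. Lift each marked point $y$ to $(y,\theta(y))$ in $Z\times\mathbb R$, where the second factor has the metric $\kappa|\theta-\theta'|$. We will show that the lifted set is a chain.

Fix $x$ on a piece $e$, and translate $\theta$ so that $\theta(x)=0$. Let $H$ be the closed convex hull of the lifts of the marked points $y\ge x$. Every $(y,\theta)\in H$ satisfies
$$d(y,x)+d(y,e)\le\theta. \tag{5.3}$$
By convexity it suffices to check this for marked points. It is clear on $e$. For any other marked $y>x$, the polygon from $x$ to $y$ has gaps of some total length $g$, and parts of pieces of total length $p\le2g$. Thus $\theta(y)=p+4g\ge2(p+g)\ge2d(x,y)$, which proves (5.3).

We will use the following *slicing principle*. Suppose that a closed convex set $E$ contains $H\cap\{\theta=c\}$ and the lifts of the marked points $y\ge x$ with $\theta(y)\le c$. Then $E$ contains $H\cap\{\theta\le c\}$. Indeed, $\theta$ is affine, so
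$$(E\cap H\cap\{\theta\le c\})\cup(H\cap\{\theta\ge c\})$$
is closed and convex. It contains the points generating $H$, and so equals $H$.

For a marked point $y$, let $y_j$ be its image in $\Gamma_j$. Put $\eta=40\varepsilon$. By (a), $d(y,y_j)\le\eta r_{j+1}$. We claim that, for $0\le j\le2N$,
$$d(y,C_j(x_j))\le(2j+1)\eta\,r_{j+1}\quad\text{whenever }(y,r_{j+1}/4)\in H. \tag{5.4}$$

For $j=0$ the inequality holds at all marked points $y\ge x$, and hence on all of $H$. Assume it for $j-1$, and take $(y,r_j/4)\in H$. By (5.3), the projection of $y$ onto $C_{j-1}(x_{j-1})$ lies in $B(x_{j-1},r_j)$. Hence (b) gives $d(y,C_j(x_j))\le2j\eta r_j$.

On the other hand, a marked point $y\ge x$ with $\theta(y)\le r_j/4$ has $y_j\in C_j(x_j)$, by (5.3) and (c). The slicing principle now yields
$$d(y,C_j(x_j))\le\eta r_{j+1}+8j\eta\,\theta\quad\text{on }H\cap\{\theta\le r_j/4\}.$$
Setting $\theta=r_{j+1}/4$ proves (5.4).

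*Step 3: verification of (5.1).* Use the coordinates of the box containing $e$, with $s=0$ at $x$, and put $\zeta=\theta-s$. The function $\zeta$ vanishes on the lift of $e$, so it does not depend on the choice of $x\in e$.

Take $(y,2\ell)\in H$. Since $d(y,e)\ge d(y,x)-\ell$, (5.3) gives $d(y,x)\le3\ell/2$. Thus $y$ lies in the box, and
$$\zeta\ge\ell/2,\qquad w\le d(y,e)\le\zeta.$$
By (5.4) with $j=2N$ and the choice of $\varepsilon$, we have $d(y,C_{2N}(x))\le\kappa^2\ell/8$. By (d), it follows that $u\le\kappa^2\ell/8$ and $s\ge-\kappa^2\ell/8$. Hence $(y,2\ell)$ belongs to the convex cone
$$s+\kappa^2\theta\ge0,\qquad0\le w\le\zeta,\qquad0\le u\le\kappa^2\zeta/4. \tag{5.5}$$

The marked points with $0\le\theta\le2\ell$ lie on $e$, and their lifts also satisfy (5.5). By the slicing principle, (5.5) holds on $H\cap\{\theta\le2\ell\}$. Since $H$ is convex and contains the vertex of the cone, (5.5) holds on the whole part of $H$ above the box.

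Symmetrically, above the box the hull of the earlier points satisfies
$$s+\kappa^2\theta\le0,\qquad0\le u\le-\zeta,\qquad0\le w\le-\kappa^2\zeta/4. \tag{5.6}$$

Up to a positive factor, $s+\kappa^2\theta$ is the coordinate along the lifted piece. Orthonormal transversal coordinates are $u$, $w$ and $z=\kappa\zeta/\sqrt{1+\kappa^2}$. The inner product of the transversal parts of a vector in (5.5) and a vector in (5.6) is at most
$$|\zeta\zeta'|\Big(\frac{\kappa^2}4+\frac{\kappa^2}4-\frac{\kappa^2}{1+\kappa^2}\Big)\le0.$$
Thus (5.1) holds, with edge length $\ell\sqrt{1+\kappa^2}$ and transversal space $\{0\le u,w\le t,\ |z|\le\ell\}$. The lifted set is therefore a chain in $Z\times\mathbb R$.

Its span lies between $6/5$ and $2$. It has $4\varepsilon^{-1}(m\varepsilon^{-2})^N$ edges, of total length at least $R^N/2$. Its polygon has length at most $\frac65((2R^*)^N+1)$. The stated estimates follow. □

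We can now prove the lower bound.

**Theorem 5.4** *Let $n\ge6$ and $j=\lfloor(n+2)/4\rfloor$. There is $c>0$, depending only on $n$, with the following property. For every sufficiently large $m$ there are a Hadamard space of dimension at most $n$, a point $x^0$ and nested closed convex sets with $D>0$, on which every projection rule satisfies*
$$\sum_{k=1}^md(x^{k-1},x^k)\ge\exp\big(c(\log m)^{1-1/j}\big)\,D.$$

*Proof* Start from the chain (5.2), and apply Proposition 5.3 a total of $j-1$ times with the same large $N$. By induction we obtain a chain in dimension at most $4j-2\le n$, with $\bar m$ edges, such that
$$\log R\ge c'N^{j-1},\qquad\log(2R^*)\le c''N^{j-1},\qquad\log(2\bar m)\le c''N^j.$$
Here $c',c''>0$ depend only on $j$. Take the largest $N$ with $c''N^j\le\log m$.

Let $p_0<p_1<\dots<p_{2\bar m-1}$ be the endpoints of the edges. Put $x^0=p_0$ and $C_k=C(p_k)$, and repeat the last set afterwards. Then $0<D\le\Delta$.

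The sets $A(p_k)$ are convex and increasing, and $P_{C_k}$ maps $A(p_k)$ to $p_k$. By induction, every point computed by a projection rule up to time $k$ lies in $A(p_k)$. Hence $x^k\in A(p_k)\cap C_k=\{p_k\}$.

The first $m$ steps therefore have length at least $R\Delta\ge\exp(c'N^{j-1})D$, which proves the theorem. □

Theorems 2.8 and 5.4 place the optimal exponent of $\log m$, for projection rules, between $1-1/\lfloor(n+2)/4\rfloor$ and $1-1/(n+1)$. We have not determined its exact value. Theorem 5.4 makes no assertion about rules which use other operations, such as projections onto earlier sets.
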